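# On the Complexity of Index-Free Finite Sums with Many Simultaneous Queries: A Jump at $B\approx\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic oracle for a sum of $n$ functions evaluates a random summand at $B$ points and withholds its index. Arjevani, Daniely, Jegelka and Lin showed that $K$ full gradients can be recovered from $\tilde O(Kn^2)$ such calls. We determine how far this can be improved. When the points arrive one at a time, the optimal number of calls is $\tilde\Theta(n^2+KN_B)$, where $N_B=n^2/B$ for $B$ below $\sqrt n$, and $N_B=n^{3/2}/\sqrt B$ for $B$ between $\sqrt n$ and $n$. The two expressions do not meet: raising $B$ by a logarithmic factor lowers the cost of a gradient from about $n^{3/2}$ to about $n^{5/4}$. The lower bound holds for smooth strongly convex functions of one variable. The same quantity governs optimization. For mean-square smooth sums and $B\ge2$, the minimax complexity is $\tilde\Theta(n^2+N_B^{3/4}\sqrt{LR^2/\epsilon})$ when the average is convex, and $\tilde\Theta(n^2+\sqrt{N_B}\,L\Delta/\epsilon^2)$ for finding stationary points.

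## 1 Introduction

Variance-reduced methods for the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^nf_i(w)$$

alternate cheap stochastic steps with occasional evaluations of $\nabla F$. Such an evaluation takes $n$ calls to an *incremental* oracle, which lets the user select the index $i$. It is harder with a *stochastic* oracle, which draws $i$ at random, evaluates $f_i$ at $B$ points of the user's choice, and keeps $i$ secret.

Arjevani, Daniely, Jegelka and Lin [ADJL20] observed that every answer of the stochastic oracle has a probability that is a multiple of $1/n$. By rounding empirical frequencies, they recover $K$ full gradients with probability $1-\delta$ from

$$2n^2K\log(2nK/\delta)\tag{1}$$

calls [ADJL20, Corollary 3]. All their first-order upper bounds rest on (1).

The first gradient does require $\Omega(n^2)$ calls [Arj17]. Later ones might be cheaper, because an algorithm can query old points together with the new one and use the answers to recognize the sampled function. *How much of the missing index can be recovered in this way from $B$ simultaneous queries?*

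**Full gradients.** We show that the amortized cost of a full gradient is, up to logarithmic factors,

$$N_B=\begin{cases}n^2/B,& B\ll\sqrt n,\\ n^{3/2}/\sqrt B,&\sqrt n\ll B\le n,\end{cases}\tag{2}$$

where $\ll$ hides only logarithmic factors.

The reason for the discontinuity is combinatorial. One function can hide among about $n/B$ decoys that give the same answer. When $B\ll\sqrt n$, no $B$ old points suffice to filter out the decoys. When $B\gg\sqrt n$, there is room for a separate old point for every decoy, and only the cost of finding those points remains.

**Optimization.** An optimization method need not compute full gradients. Nevertheless, if the individual functions may be nonconvex, the optimal rates are the incremental rates with $n$ replaced by $N_B$, plus $n^2$. The table lists the resulting costs without logarithmic factors.

| $B$ | One full gradient | Coefficient of $\sqrt{LR^2/\epsilon}$ (convex $F$) | Coefficient of $L\Delta/\epsilon^2$ (general $F$) |
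|---|---|---|---|
| $2$ | $n^2$ | $n^{3/2}$ | $n$ |
| just below $\sqrt n$ | $n^{3/2}$ | $n^{9/8}$ | $n^{3/4}$ |
| just above $\sqrt n$ | $n^{5/4}$ | $n^{15/16}$ | $n^{5/8}$ |
| $n$ | $n$ | $n^{3/4}$ | $n^{1/2}$ |

We make three contributions:

- We prove the lower bound in (2) for all randomized algorithms, within the function class of [ADJL20].
- We give an estimator that attains (2) for arbitrary differentiable functions, at a one-time cost of $\tilde O(n^2)$.
- We derive matching bounds for optimization on both sides of the threshold. A polynomial jump also occurs when every individual function is required to be $L$-smooth.

Section 2 fixes the model. Section 3 reviews earlier approaches and gives the lower bound for gradient recovery. Section 4 presents the estimator, and Section 5 treats optimization. Two longer proofs are in Section 7.

## 2 Setup

Throughout, $n\ge3$, $1\le B\le n$, and logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

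**Oracle.** A call submits at most $B$ points. The oracle draws a fresh $i\sim\mathrm{Unif}([n])$ and returns the *answer* $(f_i(w),\nabla f_i(w))$ at each submitted point $w$. As in [ADJL20], we count calls, and answers can be tested for equality. Algorithms may be randomized and may query anywhere.

**Function classes.** The class $\Sigma_\mu^L$ consists of sums whose individual functions are $L$-smooth and $\mu$-strongly convex. A sum is *mean-square $L$-smooth* if

$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2\quad\text{for all }w,w'.$$

For such sums we consider three tasks, each with a parameter $\kappa\ge3$.

- **(C)** $F$ is convex and has a minimizer of norm at most $R$. Find $w$ with $F(w)-F^*\le\epsilon$. Here $\kappa=LR^2/\epsilon$.
- **(SC)** $F$ is $\mu$-strongly convex and $F(0)-F^*\le\Delta$. Find $w$ with $F(w)-F^*\le\epsilon$, where $\epsilon\le\Delta/15$. Here $\kappa=L/\mu$.
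- **(NC)** $F(0)-\inf F\le\Delta$. Find $w$ with $\|\nabla F(w)\|\le\epsilon$. Here $\kappa=L\Delta/\epsilon^2$.

**Minimax complexity.** We write $\mathfrak M_B$ for the least number of calls with which a task can be solved with probability $2/3$, on every instance in every dimension.

In *gradient recovery*, the algorithm receives points $w_1,\dots,w_K$ and must report $\nabla F(w_t)$ exactly before seeing $w_{t+1}$. This is how an optimization method uses (1). We write $\mathfrak G_B(K)$ for the least number of calls with which all $K$ reports are correct with probability $2/3$. Tildes hide powers of $\log(nK)$ or $\log(n\kappa)$.

**Known bounds.** We use two facts.

**Fact 1** ([Arj17]). *Gradient recovery and each of the three tasks require $\Omega(n^2)$ calls, for every $B$.*

In our normalization, take $f_i(w)=\frac\alpha2w^2+ng\,\sigma(i)w$. The vector $\sigma$ has $\lfloor(n-1)/2\rfloor$ entries equal to each of $\pm1$, one further entry $s=\pm1$, and possibly a zero. A call contributes $O(n^{-2})$ to the Kullback–Leibler divergence between the two values of $s$. A full gradient reveals $s$. So does a solution of (C), (SC) or (NC) when $(\alpha,g)$ is $(L,LR)$, $(\mu,\sqrt{2\mu\Delta})$ or $(L,\sqrt{2L\Delta})$, respectively.

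**Fact 2.** *Let the sum be mean-square $L$-smooth and let $N\ge2$ be an integer.*

1. *(Katyusha X [AZ18].) Let $F$ be convex. After $K$ epochs, each using one full gradient and on average $N$ two-point calls, the expected suboptimality is at most $8L\|w_0-w^*\|^2/(\sqrt NK^2)$.*
2. *(PAGE [LBZR21, Theorem 1].) One initial full gradient and $O(\sqrt N\kappa)$ iterations give $\mathbb E\|\nabla F(w)\|\le\epsilon$ in (NC). Each iteration uses a full gradient with probability $1/N$, and otherwise one two-point call.*

Part 1 is Lemma 4.1 of [AZ18], telescoped with step size $1/(2L\sqrt N)$. That lemma uses the individual functions only through the variance hypothesis of Lemma 3.3 there, which mean-square smoothness supplies.

## 3 Approaches for Recovering Full Gradients

With indices, one takes $N=n$ in Fact 2 and obtains the rates $n+n^{3/4}\sqrt\kappa$ and $n+\sqrt n\kappa$. Zhou and Gu [ZG19] proved matching lower bounds for linear-span methods. Peng, Tang and Jia [PTJ26] proved the second bound for all randomized methods, even under individual smoothness.

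Without indices, the closest results are (1) and Fact 1, neither of which depends on $B$. Blanc [Bla23] bounds the information leaked by adaptive queries to a random element of a data set. His bound grows with the number of possible responses, which here can be exponential in $B$.

Our first result limits every way of reusing old points.

**Theorem 1.** *Let $K\ge2$ and $0<\mu<L$. On $\Sigma_\mu^L$, already in dimension one,*

$$\mathfrak G_B(K)\ge c\big(n^2+Kn^{3/2}/\sqrt B\big).$$

*If $B\le c\sqrt{n/\log K}$, then*

$$\mathfrak G_B(K)\ge c\big(n^2+Kn^2/B\big).$$

**The column game.** Fix $I\subseteq[n]$. A *column* is a vector in $\{0,\pm1\}^n$ that vanishes outside $I$. A player knows some old columns and wants to learn the sum of a new column $\sigma$.

In each round, the player names at most $B$ old columns, and a uniform $i\in[n]$ is drawn. If $i\notin I$, the player is told $i$. Otherwise the player learns only that $i\in I$, the entry $\sigma(i)$, and the $i$th entries of the named columns.

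**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le a\le n$ and $T\ge2$ be integers, and let $|I|=\lfloor n/a\rfloor$. Suppose that either*

- *(i) $N=n^2/B$ and $B^2\le c_0n/(a\log(aT))$, or*
- *(ii) $N=n^{3/2}/\sqrt B$.*

*Then there are distributions $\nu_+$ and $\nu_-$ on columns with at most $3N/n$ nonzero entries, and with sums $+1$ and $-1$ respectively, such that the following holds. Given fewer than $T$ old columns from their supports, any player using at most $c_0N/a^3$ rounds has transcript distributions under $\nu_+$ and $\nu_-$ within total variation distance $1/(20a)$.*

The columns consist of one informative entry and many decoys that cancel. In case (i), the decoys form a random cover-free family, in the spirit of [KS64, EFF85]. In case (ii), a cover may exist but takes many rounds to find. The proof is in Section 7.1.

**Proof of Theorem 1.** Fact 1 gives the term $n^2$. Apply Lemma 1 with $a=1$ and $T=K$, and put $Q_0=c_0N$.

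Independently for each $t$, draw a uniform sign $s_t$, a column $\sigma_t\sim\nu_{s_t}$, and a uniform point $w_t\in\{tJ+1,\dots,tJ+J\}$. Let $\beta$ be smooth and supported in $[-1/3,1/3]$, with $\beta'(0)=1$. Set

$$f_i(w)=\frac{L+\mu}4w^2+\alpha\sum_{t=1}^K\sigma_t(i)\beta(w-w_t).$$

For small $\alpha>0$ this sum lies in $\Sigma_\mu^L$, and $F'(w_t)$ determines $s_t$.

Suppose an algorithm succeeds with at most $KQ_0/2$ calls. Let stage $t$ be the period in which it works on $w_t$. Consider an ideal run in which the bumps of index greater than $t$ are omitted during stage $t$. A query of this run hits a given omitted bump with probability at most $1/J$. For large $J$, the ideal run therefore succeeds with probability at least $0.6$.

Each point meets at most one bump, so each ideal stage can be simulated in the column game. Call a stage *short* if it uses at most $Q_0$ calls. Conditionally on the past, Lemma 1 gives

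$$\mathbb P(\text{short and correct})\le\mathbb P(\text{short and wrong})+1/20.$$

Sum this over the stages that are not preceded by an error. The expected number of short correct stages among them is at most $0.4+K/20$. But a successful run has at least $K/2$ short stages. Hence $0.3K\le0.4+K/20$, which is false for $K\ge2$. ∎

## 4 A Quantized Estimator with Memory

**Theorem 2.** *For arbitrary differentiable $f_i$, the full gradients at $K$ adaptively chosen points can be recovered with probability $1-\delta$ using*

$$O\big((n^2+KN)\log n\,\log(nK/\delta)\big)$$

*calls. One may take $N=n^2/B$ for every $B$, and $N=n^{3/2}/\sqrt B$ when $B\ge21\sqrt{n\log n}$.*

A list of points partitions $[n]$ into *classes* of indices with identical answers on the list. A set of indices is *visible* from the list if the algorithm can decide membership from these answers. The algorithm represents sets only by such rules. Write $\Lambda=\log(nK/\delta)$.

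The following is the rounding idea of [ADJL20], with a cost that adapts to the size of the set.

**Lemma 2.** *Consider at most $n$ sets visible from one list of at most $B$ points. With probability at least $1-c\delta/K^2$:*

1. *$O(n\Lambda)$ calls draw every index and give estimates with $|S|\le\hat S\le\frac43|S|$ for all the sets $S$.*
2. *$O(n(h+1)\Lambda)$ calls give all the sizes exactly, where $h$ is the largest size and need not be known.*

**Proof.** For part 1, Chernoff's bound puts all empirical frequencies, including those of the individual indices, within a factor $1\pm1/7$ of their means. Multiply the frequencies by $7n/6$.

For part 2, first estimate $h$ by part 1. If $Z$ of $Q$ fresh draws land in $S$, Bernstein's inequality gives

$$\mathbb P\big(\big|nZ/Q-|S|\big|\ge1/2\big)\le2\exp\Big(-\frac{Q}{8n(|S|+1)}\Big).$$

Round $nZ/Q$ and take a union bound. ∎

We invoke the lemma $O(K^2)$ times, always with fresh calls, and assume below that every invocation succeeds. The accounting uses the principle of paying for the smaller part of a split, familiar from partition refinement [PT87].

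### 4.1 Anchors

Let $M=12n\log n/B$. The algorithm keeps a list $\mathcal A$ of *anchors*, initially empty, and knows the exact size of every class of $\mathcal A$.

A new point $w$ splits these classes into subclasses. Discover the subclasses and estimate their sizes. In each class, set aside the subclass with the largest estimate. Let $D=D_w$ be the union of all other subclasses, and let $\hat D$ be the sum of their estimates.

It suffices to count the subclasses inside $D$. The remaining sizes follow by subtraction, and the sizes and answers together determine $\nabla F(w)$.

If $\hat D>M$, count these subclasses directly, at cost $O(n|D|\Lambda)$, and add $w$ to $\mathcal A$. A subclass inside $D$ occupies at most $4/7$ of its class. Hence the quantity

$$\sum_i\log|\text{class of }i|\in[0,n\log n]$$

drops by at least $|D|/2>3M/8$. It follows that $|\mathcal A|<B/4$ at all times, so the calls are admissible. It also follows that these direct counts cost $O(n^2\log n\,\Lambda)$ in total.

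Otherwise $|D|\le M$, and a direct count costs $O(nM\Lambda)$. This proves Theorem 2 with $N=n^2/B$.

### 4.2 An archive

Now let $B\ge21\sqrt{n\log n}$, so that $B\ge36M$. Put $\theta=\sqrt M$. We replace the direct count in the case $\hat D\le M$ by a procedure of amortized cost $O(n\theta\Lambda)$.

The algorithm keeps a second list $\mathcal V$ of old points, the *archive*. It is initially empty and may become too long for one call. From here on, "class" refers to the list $\mathcal A\cup\mathcal V\cup\{w\}$.

**Scanning.** Let $U$ be visible from a list $X\supseteq\mathcal A\cup\{w\}$. We can find all classes inside $U$, with their complete answers, as follows.

Go through $\mathcal V$ in batches of $\lfloor B/4\rfloor$ points. Maintain a list $Y$ such that, within $U$, the answers on $X\cup Y$ determine the answers on all earlier batches. Query $X$, $Y$ and the next batch together, often enough to draw every index. This extends the known answers to the new batch. Then add points of the batch to $Y$, one at a time, whenever they split $U$ further.

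At the end $|Y|\le|U|$, and every class inside $U$ is visible from $X\cup Y$. The cost is $O(n(1+|\mathcal V|/B)\Lambda)$.

**Records.** The algorithm also stores *records* $(S,H)$.

- $S$ is a class from an earlier time, stored with its answers and its exact size.
- The *hull* $H\supseteq S$ has size at most $M$. It is an intersection of at most $3\theta$ sets $D_v$ with $v\in\mathcal V$, and so it is visible from $\mathcal A$ and these points $v$.

The lists only grow, so a current class is either contained in $S$ or disjoint from it, and its complete answers tell which. The record *of* a class or an index is the latest record whose set $S$ contains it, if there is one.

**Algorithm 1** (counting the subclasses inside $D$).

1. Scan $D$. Call the classes inside it *pieces*, and estimate their sizes.
2. Call a piece $P$ *dominant* if it has a record $(S_P,H_P)$ and $\hat P>\max\{\theta,\frac23|S_P|\}$. For every dominant piece, obtain an estimate $\hat e_P$ of $e_P=|H_P\setminus D|$.
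3. Sort the dominant pieces by decreasing $\hat P$. Let $\mathcal I$ be the longest prefix with $\sum_{P\in\mathcal I}\hat e_P\le4M$. Scan $U=D\cup\bigcup_{P\in\mathcal I}H_P$.
4. Count $S_P\setminus P$ exactly for each $P\in\mathcal I$, and count $P$ exactly for every other piece. Let $h$ be the largest of these counts, or $0$ if there are none.
5. If $h>\theta$, append $w$ to $\mathcal V$ and give every piece $P$ a new record. This is $(P,D)$ if $P$ had no record, $(P,H_P\cap D)$ if $P\in\mathcal I$ and $\hat e_P\ge\theta$, and $(P,H_P)$ otherwise.

**Correctness.** The sets counted in step 4 are unions of classes inside $U$, so they are visible after step 3. Since $|S_P|$ is known, we obtain the size of every piece, and hence of every subclass inside $D$.

Each additional intersection removes at least $3\theta/4$ elements from a hull. A hull therefore involves at most $1+4\theta/3\le3\theta$ points. Each dominant piece has more than $3\theta/4$ elements, so there are at most $4\theta/3$ of them. Their hulls together involve at most $4M$ points. Finally, $|U|\le5M$. Every call thus contains at most

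$$|\mathcal A|+1+4M+5M+B/4\le B$$

points.

**Cost.** Let $(S(i),H(i))$ be the record of index $i$. If there is none, set $|S(i)|=2n$ and $|H(i)|=M$. The potential

$$\Phi=\sum_{i=1}^n\Big(\log|S(i)|+\frac{|H(i)|}M\Big)$$

is nonnegative, never increases, and is initially $O(n\log n)$.

**Lemma 3.** *If $h>\theta$, then step 5 lowers $\Phi$ by at least $h/3$.*

**Proof.** There are three cases, according to which count equals $h$.

*Case 1: $h=|S_P\setminus P|$ with $P\in\mathcal I$.* Dominance gives $|P|>|S_P|/2$. The drop is at least

$$|P|\log\frac{|S_P|}{|P|}\ge\frac{|P|\,h}{|S_P|}\ge\frac h2.$$

*Case 2: $h=|P|$ with $P$ not dominant.* Since $\hat P\ge h>\theta$, either $P$ has no record or $|P|\le\frac23|S_P|$. The drop is at least $h\log(3/2)$.

*Case 3: $h=|P|$ with $P$ dominant and $P\notin\mathcal I$.* Every estimate $\hat e_{P'}$ is at most $4M/3$, so maximality of $\mathcal I$ gives $\sum_{P'\in\mathcal I}\hat e_{P'}>8M/3$. The terms smaller than $\theta$ contribute at most $4\theta^2/3=4M/3$. The pieces $P'$ whose hulls shrink in step 5 therefore satisfy $\sum e_{P'}\ge M$. By the sorting, each of them has $|P'|\ge3h/4$. The drop is at least $\sum|P'|e_{P'}/M\ge3h/4$. ∎

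By Lemma 3, the values of $h$ that exceed $\theta$ sum to $O(n\log n)$. In particular,

$$|\mathcal V|=O(n\log n/\theta)=O(B\theta).$$

Each scan thus costs $O(n\theta\Lambda)$, and each run of Algorithm 1 costs $O(n(\theta+h)\Lambda)$. The total is $O((n^2\log n+Kn\theta)\Lambda)$. Since $n\theta=O(n^{3/2}\sqrt{\log n/B})$, this completes the proof of Theorem 2. ∎

## 5 Application to Finite-Sum Minimization

**Theorem 3.** *Let $k=\lceil C\log(n\kappa)\rceil$, and assume $k^2\le n$ and $B\ge2$. Put*

$$N=\begin{cases}n^2/B&\text{if }B\le c\sqrt{n/k^3},\\ n^{3/2}/\sqrt B&\text{if }B\ge21\sqrt{n\log n}.\end{cases}$$

*In both ranges,*

$$\mathfrak M_B=\tilde\Theta\big(n^2+N^{3/4}\sqrt\kappa\big)\ \text{ for (C)},\qquad \mathfrak M_B=\tilde\Theta\big(n^2+\sqrt N\,\kappa\big)\ \text{ for (NC)}.$$

*The first formula also holds for (SC), with additional logarithmic factors in $\Delta/\epsilon$ in the upper bound.*

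**Proof of the upper bounds.** Run the methods of Fact 2 with parameter $\lceil N\rceil$ and target accuracy $\epsilon/10$.

- Task (C) takes $O(1+\sqrt\kappa/N^{1/4})$ epochs.
- In (SC), that many epochs halve the expected suboptimality, and we restart $O(\log(\Delta/\epsilon))$ times.
- Task (NC) takes $O(1+\kappa/\sqrt N)$ full gradients in expectation.

By Markov's inequality, the output is inaccurate with probability at most $1/10$. Likewise, with probability at least $9/10$, the numbers of gradients and calls are within a constant factor of their expectations. We stop the method otherwise.

Supply the gradients by Theorem 2 with $\delta=1/10$. The resulting run coincides with the exact-gradient run except with probability $1/10$. ∎

The lower bounds are proved in Section 7.2. We build a chain of stages, each of which is unlocked by a password of $k$ signs. The signs are column sums as in Lemma 1. The main difficulty is to ensure that one point exposes only one column entry of the sampled function, while $F$ remains convex.

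The same instances give bounds under the smoothness assumption of [ADJL20].

**Corollary 4.** *Suppose in addition that every $f_i$ is $L$-smooth. For $B\le c\sqrt{n/k^3}$, tasks (C) and (SC) require $\tilde\Omega(n^2+n^{3/2}\sqrt\kappa/B)$ calls, and (NC) requires $\tilde\Omega(n^2+n\kappa/B)$ calls.*

The upper bounds of Theorem 3 apply to this smaller class. Its complexity for (C) is therefore $\tilde\Omega(n\sqrt\kappa)$ just below the threshold and $\tilde O(n^2+n^{15/16}\sqrt\kappa)$ just above it. For $\kappa=n^3$, say, this is again a polynomial jump.

## 6 Discussion and Future Work

For constant $B$, the bound (1) is optimal up to logarithmic factors. Additional query points reduce the amortized cost in proportion to their number until $B$ nears $\sqrt n$. The cost then falls by a factor of about $n^{1/4}$, and it reaches the incremental cost only when $B$ is about $n$.

Our bounds leave a window of polylogarithmic width around the threshold. Under individual smoothness they establish a jump, but they do not match for general $B$. Theorems 1 and 2 apply to convex individual functions, whereas the lower bounds of Section 5 use nonconvex ones. Thus we do not settle whether the optimization rate of [ADJL20] is optimal on $\Sigma_\mu^L$. Finally, our estimator relies on exact equality of answers, and it would be interesting to know whether the jump survives small perturbations.

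## References

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[ADJL20] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

[Arj17] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NIPS*, 2017.

[AZ18] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018; arXiv:1802.03866v1.

[Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[EFF85] P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 1985.

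[KS64] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.

[LBZR21] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[PT87] R. Paige, R. Tarjan. Three partition refinement algorithms. *SIAM J. Comput.*, 1987.

[PTJ26] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[ZG19] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## 7 Supplementary Material

### 7.1 Proof of Lemma 1

Let $Q\le c_0N/a^3$ be the number of rounds. If $N\le2000a^2n$, put the sign on one fixed index of $I$. The distance is then at most $Q/n\le2000c_0/a$. Assume from now on that $N>2000a^2n$.

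**Construction.** Let $m=\lfloor n/(1000aB)\rfloor$ in case (i), and $m=\lfloor\sqrt{n/B}\rfloor$ in case (ii). Let $q=\lfloor n/(16am)\rfloor$. In both cases,

$$\frac N{2000an}\le m\le\frac Nn,\qquad m\le\frac n{1000aB},\qquad q\ge\max\Big\{44B,\frac n{32am}\Big\}.$$

Inside $I$, choose pairwise disjoint

- a *zone* $Z_0$ of size $\lceil n/(8a)\rceil$,
- zones $Z_1,\dots,Z_{2m}$ of size $q$, and
- single indices $b_0,\dots,b_{2m}$, called *blanks*.

These occupy at most $n/(2a)\le|I|$ indices.

To sample from $\nu_s$, choose independent uniform positions $e_j\in Z_j$. Set $\sigma(e_0)=s$, set $\sigma(e_j)=(-1)^j$ for $j\ge1$, and set all other entries to zero. We call $e_1,\dots,e_{2m}$ the *decoys*.

Fix the player's coins. In a given round, let $X$ be the union of the supports of the named old columns. It contains no blank and at most $B$ indices of each zone. Call the round *crowded* if $X$ contains more than $m/2$ decoys.

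**Step 1: moving the sign to a blank.** In Game 1, the entry $s$ is placed at $b_0$ instead of $e_0$. Couple it with the original game by exchanging $b_0$ and $e_0$ in every draw.

The responses agree unless one of these two indices is drawn while $e_0\in X$. Game 1 is independent of $e_0$, so this happens at some time with probability at most

$$Q\cdot\frac2n\cdot\frac B{|Z_0|}\le\frac{16c_0}{a^2}.\tag{3}$$

Here we used $NB\le n^2$.

**Step 2: rounds that are not crowded.** Game 2 is Game 1, except that in crowded rounds the entry at $b_0$ is reported as zero. Condition on the decoys. A crowded round of Game 2 carries no information about $s$.

In any other round, let $m_+,m_-\ge m/2$ be the numbers of positive and negative decoys outside $X$. Only two responses have probabilities that depend on $s$: those with all old entries zero and new entry $+1$ or $-1$. Their probabilities are $(m_++1,m_-)/n$ for $s=1$, and $(m_+,m_-+1)/n$ for $s=-1$.

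The $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is at most $4/(nm)$ per round. By the chain rule and Pinsker's inequality, the two transcript distributions of Game 2 are within distance

$$\sqrt{2Q/(nm)}\le\sqrt{4000c_0}/a.\tag{4}$$

**Step 3: crowded rounds.** Games 1 and 2 agree until $b_0$ is drawn in a crowded round. We bound the probability $p$ of this event in Game 1, for either value of $s$.

A *test* asks whether $e_j=x$, for some $j\ge1$ and $x\in Z_j$.

*Claim. An adaptive procedure making at most $W\le mq/11$ tests finds more than $m/2$ decoys with probability at most $2^{-m/2}$.*

We may assume that the procedure is deterministic and stops testing a zone after finding its decoy. Let $r=\lceil m/2\rceil$. The times of the first $r$ successes determine all outcomes up to the last of them, and so determine the positions of $r$ decoys. The probability is therefore at most

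$$\binom Wrq^{-r}\le\Big(\frac{2eW}{mq}\Big)^r\le2^{-m/2}.$$

This proves the claim.

*Case (i).* For a fixed choice of old columns, $2mB\le mq/22$ tests find all decoys in $X$. There are at most $T^B$ choices, so $p\le T^B2^{-m/2}$. The hypothesis on $B$ gives $m\ge B\log(aT)/(2000c_0)$. Hence $p\le1/(200a)$ for small $c_0$.

*Case (ii).* We generate Game 1 while accessing the decoys only through tests. In each round, draw a uniform $i'$. Let the actual index be its image under the permutation that exchanges $e_j$ and $b_j$ for all $j\ge1$. The response is computed as follows, where $j\ge1$.

- If $i'=b_j$, test all of $X\cap Z_j$. Either $e_j$ is found, or its named old entries are all zero. In both cases the response is determined.
- If $i'\in X\cap Z_j$, test whether $e_j=i'$.
- If $i'\in Z_j\setminus X$, all reported entries are zero, whether or not $i'=e_j$.
- For any other $i'$, the response does not involve the decoys.

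The expected number of tests per round is at most $4mB/n$. By Markov's inequality, the total exceeds $mq/22$ with probability at most $88QB/(nq)$.

Fix a round. Consider the procedure that simulates the earlier rounds, giving up if they need more than $mq/22$ tests, and then tests all of $X$ in the zones $Z_1,\dots,Z_{2m}$. By the claim, the probability that it does not give up and the round is crowded is at most $2^{-m/2}$. The draw in that round is independent of this event. Therefore

$$p\le\frac{88QB}{nq}+\frac Qn2^{-m/2}=O(c_0/a^2),$$

using $NBm\le n^2$ and $N/n\le m+1$.

The total distance is at most twice (3), plus (4), plus $2p$. This is at most $1/(20a)$ for small $c_0$. ∎

### 7.2 Lower bounds in Theorem 3 and Corollary 4

Chains with flat regions come from [WS16, CDHS20], and switching off noise behind the current link comes from [ACD+23]. Encoding each stage in column sums and adding up stage costs are also used in [PTJ26]. There, one response exposes many entries of a row, which in our model would identify the index. The masks below prevent this.

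**Chains.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\phi(x)=\int_{-\infty}^x\psi,\qquad\gamma(x)=1-\psi(x-1).$$

Then $\phi$ is convex and nonnegative, $0\le\phi'\le1$, and $x-1\le\phi(x)\le\max\{x,0\}$.

Let $1\le T\le\kappa$. The variables are blocks $y_t=(u_t,z_t)\in\mathbb R\times\mathbb R^k$ for $t\le T+1$. Draw independent uniform *passwords* $s_1,\dots,s_T\in\{\pm1\}^k$, and write $v_{t,j}=s_{t,j}z_{t,j}$. We use functions

$$G(y)=p_0(u_1)+\sum_{t=1}^T\Big[\sum_{j=1}^kp_1(u_t,v_{t,j})+p_2(u_t,v_t,u_{t+1})\Big],\tag{5}$$

where $p_0,p_1,p_2$ are smooth and satisfy:

- **(P1)** $p_1$ vanishes on the disc of radius $4$ about the origin.
- **(P2)** $p_2(u,v,u')=0$ whenever $|u'|<1$ and $\min_jv_j<1$.
- **(P3)** The gradients and Hessians of $p_0$ and $p_1$ have norm $O(1)$, those of $p_2$ have norm $O(k^2)$, and $|p_0(0)|=O(T)$.

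Each block occurs in at most two brackets of (5). Hence $\|\nabla^2G\|=O(k^2)$, while $|G(0)|$ and $\|\nabla G\|$ are $O(k^2T)$.

**Masks.** Let $r_t=\phi(\|y_t\|-1)$, and let $o(u,z)=\frac12(p_1(u,z)-p_1(u,-z))$. For $t\le T$ and $j,l\in[k]$, define

$$\eta_{t,j,l}(y)=o(u_t,z_{t,j})\,\big[\gamma(2^{-l}r_t)-\gamma(2^{1-l}r_t)\big]\,\gamma\big(2^{3-l}\|(r_{t+1},\dots,r_{T+1})\|\big).$$

These functions do not depend on the passwords. They have three properties.

**(M1)** *For fixed $(j,l)$, the closed supports for different $t$ are disjoint.* Indeed, on the support we have $r_t\ge2^{l-1}$, and $r_\tau\le2^{l-2}$ for all $\tau>t$.

**(M2)** *If $r_\tau=0$ for all $\tau>t$ and $\|y_t\|\le2^k$, then $\sum_l\eta_{t,j,l}=o(u_t,z_{t,j})$.* The brackets sum to $1-\gamma(r_t)$. This equals $1$ unless $r_t<2$. In that case $\|y_t\|<4$, and $o$ vanishes by (P1).

**(M3)** *The gradients and Hessians are $O(1)$.* On the support, $|o|=O(2^l)$, and the first two derivatives of $o$ are $O(1)$. The map $y\mapsto r$ acts blockwise and has bounded first and second derivatives. So the product of the other two factors has gradient and Hessian $O(2^{-l})$, and the product rule applies.

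**The finite sum.** Choose $k^2$ disjoint sets $I_{j,l}\subseteq[n]$ of size $\lfloor n/k^2\rfloor$. Apply Lemma 1 to each, with $a=k^2$ and with $\max\{T,2\}$ in place of $T$. In the lower range of $B$, the hypothesis $B\le c\sqrt{n/k^3}$ implies condition (i). Given the passwords, draw independent columns $\sigma_{t,j,l}\sim\nu_{s_{t,j}}$ on $I_{j,l}$.

The variable $w$ consists of $J$ slots in $\mathbb R^{k+1}$ for each $t\le T+1$. The block $y_t$ is the slot at an independent uniform *address* $\pi_t\in[J]$. Let $\rho=2^{k-1}$ and $\chi(w)=\gamma(\|w\|/\rho)$. For a parameter $\lambda$ with $c/(kT^2)\le\lambda\le1$, define

$$f_i(w)=\chi(w)\Big[G(y)+\sum_{t,j,l}\big(n\sigma_{t,j,l}(i)-s_{t,j}\big)\eta_{t,j,l}(y)\Big]+\lambda\|w\|^2.\tag{6}$$

The column $\sigma_{t,j,l}$ sums to $s_{t,j}$, so $F=\chi G+\lambda\|w\|^2$.

If $|g(0)|$ and $\|\nabla g\|$ are at most $\Gamma$, the product rule gives

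$$\|\nabla(\chi g)\|=O(\Gamma),\qquad\|\nabla^2(\chi g)-\chi\nabla^2g\|=O(\Gamma/\rho).$$

The choice of $k$ ensures $\rho\ge Ck^2T/\lambda$. Consequently,

$$\nabla^2F\succeq\chi\nabla^2G+\lambda I,\qquad\text{and}\qquad\|\nabla F(w)\|\ge1\ \text{ for }\|w\|\ge\rho.\tag{7}$$

At any point, at most $k^2$ masks are active, by (M1). By (M3), at most $3k^2N/n$ functions then have Hessian $O(n)$, and the others have Hessian $O(k^2)$. Integrating along segments shows that the sum is mean-square $L_1$-smooth with

$$L_1=O(k\sqrt N).$$

Moreover, every $f_i$ is $O(n)$-smooth.

**Lemma 5.** *Let $Q_0=c_0N/k^6$, and let $J$ be sufficiently large. With probability at least $0.7$, the output of any algorithm making at most $TQ_0/2$ calls satisfies $\|w\|>2\rho$ or $|u_{T+1}|<1$.*

**Proof.** Define $f_i^{[t]}$ from (5) and (6) by deleting all terms of index greater than $t$, deleting the term $p_2$ of index $t$, and setting $r_\tau=0$ for $\tau>t$. In this function, $s_t$ appears explicitly only in

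$$\chi\sum_j\Big[p_1(u_t,s_{t,j}z_{t,j})-s_{t,j}\sum_l\eta_{t,j,l}\Big].$$

By (M2), this expression does not depend on $s_t$. So $f_i^{[t]}$ is determined by $\pi_1,\dots,\pi_t$, by $s_1,\dots,s_{t-1}$, and by the $i$th entries of the columns of index at most $t$. By (M1), its answer at one point involves at most one column on each $I_{j,l}$, and which column this is does not depend on $i$.

Say that a point *unlocks* $t$ if $\min_jv_{t,j}\ge1$. Suppose $\|w\|>2\rho$, or $\|y_\tau\|<1$ for all $\tau>t$. Then (P1) and (P2) give

$$f_i=f_i^{[t]}+\chi\,p_2(u_t,v_t,u_{t+1})\quad\text{near }w,\tag{8}$$

and the last term vanishes near $w$ unless $w$ unlocks $t$.

*An ideal run.* Start in stage $1$. In stage $t$, answer with $f_i^{[t]}$, adding the last term of (8) only at points that unlock $t$. After a call containing such a point, begin stage $t+1$. Stop if stage $T$ is completed.

All points produced before stage $\tau$ begins, including a possible output, are independent of $\pi_\tau$. A point of norm at most $2\rho$ has at most $4\rho^2$ slots of norm at least $1$. For large $J$, a union bound shows that, with probability at least $0.9$, every point produced satisfies the hypothesis of (8) for its stage. On this event the real and ideal runs agree.

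*The length of a stage.* Condition on all addresses, all earlier passwords and columns, and the history before stage $t$. The password $s_t$ and its columns still have their original distribution.

Let the algorithm continue for $\lfloor Q_0\rfloor$ calls answered by $f_i^{[t]}$. Its queries are those of the ideal run, up to and including the first unlocking call. If we fix all but one of the $k^2$ new columns, this continuation is a player in the column game. Changing the column sums one at a time, Lemma 1 shows that its query distributions under any two passwords are within distance $1/20$.

A given point unlocks $t$ for at most one password. Hence the stage is completed within $Q_0$ calls with probability at most

$$Q_0B2^{-k}+1/20\le1/10.$$

To complete all stages within the budget, at least $T/2$ of them must be completed this quickly. By Markov's inequality, this has probability at most $1/5$. Together with the event of probability $0.9$ above, this proves the lemma. ∎

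It remains to choose $p_0,p_1,p_2$. Rescaling function values and arguments preserves $\kappa$ and $\Delta/\epsilon$, so it suffices to check these ratios.

**Convex average.** Take

$$p_0(u)=\phi(14T-u),\qquad p_1(u,v)=\phi(u-v-6),$$

$$p_2(u,v,u')=\phi(u-u'-9-P),\qquad\text{where }P=\sum_jp_1(u,v_j).$$

Property (P1) holds because $4\sqrt2<6$, and (P3) follows by differentiation. If some $v_j<1$, then $P>u-8$, which gives (P2).

The function $(P,x)\mapsto P+\phi(x-P)$ is convex, nondecreasing in $P$, and at least $x-1$. Thus $G$ is convex and nonnegative, and telescoping gives

$$G\ge4T-1-u_{T+1}.\tag{9}$$

Also, $G$ vanishes when all $u_t$ and $v_{t,j}$ equal $14T$. With the remaining coordinates zero, this point has squared norm at most $600kT^3$.

Set $\lambda=1/(600kT^2)$. By (7), $F$ is $\lambda$-strongly convex. Since $F\ge\lambda\|w\|^2$, we also have

$$0\le F^*\le T,\qquad\|w^*\|^2\le T/\lambda,\qquad F(0)\le14T.$$

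Every output described in Lemma 5 has $F\ge2T$. This follows from (9) if $\|w\|\le\rho$, and from $\lambda\rho^2\ge2T$ otherwise. The output is therefore suboptimal by at least $T$.

For (C), take $\epsilon=T/2$ and $R^2=T/\lambda$. For (SC), take $\mu=\lambda$ and $\Delta=14T$. In both cases the instance is admissible if $2L_1/\lambda\le\kappa$, which holds for

$$T=\big\lfloor c\sqrt\kappa/(kN^{1/4})\big\rfloor.$$

Lemma 5 then gives the lower bound $\Omega(N^{3/4}\sqrt\kappa/k^7)$.

**Nonconvex average.** Let $\zeta=1+\tanh$ and $\lambda=\zeta'(5)/20$. Take

$$p_0(u)=-\zeta(u),\qquad p_1(u,v)=-\psi(u-4)\zeta(v),\qquad p_2(u,v,u')=-\zeta(u')\prod_j\psi(v_j-1).$$

These satisfy (P1)–(P3) and are nonincreasing in every argument. Also $-6kT\le G\le0$, so we may take $\Delta=6kT$.

Suppose $\|w\|\le\rho$ and $|u_{T+1}|<1$. Let $x$ be the first coordinate smaller than $5$ in the order

$$u_1,v_{1,1},\dots,v_{1,k},u_2,\dots,u_{T+1}.$$

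Then $G$ contains the term $-\zeta(x)$ with coefficient one, and its other terms are nonincreasing in $x$. Considering $|x|\le5$ and $x<-5$ separately gives

$$\partial_xF\le-\zeta'(x)+2\lambda x\le-10\lambda.$$

Together with (7), this shows that every output described in Lemma 5 fails for $\epsilon=5\lambda$. The instance is admissible for $T=\lfloor c\kappa/(k^2\sqrt N)\rfloor$, which gives the lower bound $\Omega(\sqrt N\kappa/k^8)$.

**Conclusion.** If one of these choices gives $T=0$, the claimed bound is $O(n^2)$ and follows from Fact 1. That fact also supplies the additive term $n^2$. This proves Theorem 3.

For Corollary 4, use the individual smoothness bound $O(n)$ in place of $L_1$. The admissible lengths become $T=\lfloor c\sqrt{\kappa/(kn)}\rfloor$ and $T=\lfloor c\kappa/(kn)\rfloor$. Multiplying by $Q_0/2$, with $N=n^2/B$, gives the stated bounds. ∎
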